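# THE ORDER OF CHEBYSHEV–HALLEY METHODS FOR ALL RIGHT-HAND SIDES: INVERSE THEOREMS AND JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the operators on which a Chebyshev–Halley method attains a given order of convergence. The operator $F$ acts between real Banach spaces and has an invertible first and a locally bounded second Fréchet derivative. Order refers to the one-step error estimate for $F(x)=y$, locally uniformly in $y$. An estimate of order $2+q$, $0<q\le1$, holds if and only if $F''$ is locally $q$-Hölder. An order above three forces $F$ to be analytic and the order to be at least four. We classify these operators locally by commutative algebras; for Halley's method these are the almost-Jordan algebras. An order above four forces the method to reach the solution in one step from every nearby point, and Halley's method does so precisely on the linear fractional maps of Jordan algebras. We also treat the variants in which the second inverse is replaced by a truncated Neumann series.

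*2020 Mathematics Subject Classification:* 65J15, 65H10, 17C50, 41A27.

*Key words and phrases:* Chebyshev–Halley method, order of convergence, inverse theorem, Banach space, Jordan algebra.

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$. We study iterative methods for the equation

$$F(x)=y. \tag{1.1}$$

Throughout the paper we assume the following conditions $(\mathcal B)$:

$(\mathcal B_1)$ $F$ is twice Fréchet differentiable and $F''$ is locally bounded.

$(\mathcal B_2)$ $F'(x)^{-1}\in L(Y,X)$ for each $x\in D$.

Each point $x\in D$ defines a commutative, in general nonassociative, product on $X$:

$$uv=\Gamma_x(u,v)=F'(x)^{-1}F''(x)(u,v). \tag{1.2}$$

We write $L_uv=uv$ and $u^{k+1}=uu^k$, so $u^4$ and $u^2u^2$ may differ. Let $v_n=F'(x_n)^{-1}(y-F(x_n))$ be the Newton correction, and take all products at $x_n$. The Chebyshev–Halley family of Gutiérrez and Hernández [5] is

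$$x_{n+1}=x_n+v_n-\tfrac12L_{v_n}(I+\delta L_{v_n})^{-1}v_n. \tag{1.3}$$

We allow any $\delta\in\mathbb R$ and put $\kappa=1-\delta$. The values $\delta=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. Truncating the Neumann series gives

$$x_{n+1}=x_n+H_m(v_n),\qquad H_m(v)=v-\tfrac12\sum_{j=0}^{m-1}(-\delta)^jv^{j+2}. \tag{1.4}$$

Here $3\le m\le\infty$, and $m=\infty$ stands for (1.3). Wang and Kou [14] added a second substep with a parameter $\theta\in\mathbb R$:

$$\begin{aligned}z_n&=x_n+H_3(v_n),\qquad u_n=F'(x_n)^{-1}(F(z_n)-y),\\ x_{n+1}&=z_n-u_n+v_nu_n-\theta u_n^2.\end{aligned} \tag{1.5}$$

The usual analyses [5, 7, 14] rely on a condition of the form

$$\|F''(x)-F''(x')\|\le Cw(\|x-x'\|). \tag{1.6}$$

Argyros and George [2] studied the local convergence of (1.5) without this condition, and estimated the order numerically. This raises the question of which operators actually give these methods a prescribed order.

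Conditions such as $(\mathcal B)$ and (1.6) do not involve $y$, so the estimates derived from them hold for all right-hand sides. Accordingly, we say that a method satisfies an *estimate of order $p$* on $F$ if every point of $D$ has a neighbourhood $U$ and a constant $C$ such that

$$\|x_1-x^*\|\le C\|x_0-x^*\|^p\quad\text{whenever }x_0,x^*\in U,\ y=F(x^*).$$

The *order* of the method on $F$ is the supremum of these $p$. The method is *exact* on $F$ if one can take $C=0$. Under $(\mathcal B)$ we prove the following.

1. For $0<q\le1$, method (1.4) satisfies an estimate of order $2+q$ if and only if $F''$ is locally $q$-Hölder. The same holds for (1.5), with order $3+2q$, when $F'$ is self-adjoint and positive definite on a Hilbert space (Theorem 2.2).
2. The order of (1.4) exceeds three if and only if $F$ is an analytic solution of a third order differential equation (Theorem 3.1). We classify its local solutions for every $\delta$ (Theorem 3.2).
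3. For convex minimization in $\mathbb R^d$, the three classical values of $\delta$ are the only ones that can exceed order three on a system that does not locally decouple (Theorem 3.3 and Remark 3.4).
4. The order of (1.3) always lies in $[2,3]\cup\{4,\infty\}$, and infinite order means exactness. Truncation can add only the value $m+2$ (Theorem 4.1). Halley's method is exact precisely on the linear fractional maps of Jordan algebras (Corollary 4.2).

Estimates leading from smoothness to order are classical, and some instances of higher order are known. The scalar Halley method is exact on Möbius functions (see [12]). The super-Halley method has order at least four on quadratic operators [6], and so does $\delta=(2n-1)/(3n-3)$ on $z^n+c$ [3]. Yoshizawa [15] recently expressed the cubic error term of Halley's method in several variables as a Schwarzian derivative, and noted that the order rises at a root where it vanishes.

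For $\delta=\frac12$ and finite dimension, our differential equation has appeared outside numerical analysis. Sokolov and Svinolupov [13] found the compatibility condition of the associated deformation equation for algebras, and Theorem 3.2(b) is a Banach space form of that result. Hildebrand [8] showed that its gradient solutions correspond to metrised Jordan algebras, and obtained the linear fractional formula for them. To our knowledge, the inverse theorems, the classification for $\delta\notin\{0,\frac12,1\}$ and the determination of the possible orders are new.

Section 2 deals with orders up to three, Section 3 with orders above three, and Section 4 with orders above four. Section 5 contains examples.

## 2. Local convergence

Let $U(a,r)$ and $\bar U(a,r)$ denote open and closed balls. For $x\in D$ and small $e\in X$, with products taken at $x$, define

$$V_x(e)=F'(x)^{-1}(F(x+e)-F(x)),\qquad \rho(e)=\rho_x(e)=V_x(e)-e-\tfrac12e^2.$$

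Then $R(x,e)=F'(x)\rho_x(e)$ is the second order Taylor remainder of $F$.

If the current iterate is $x$ and the solution is $x^*=x+e$, the Newton correction is $v=V_x(e)$. The error after one step of (1.4) is therefore

$$E_m(x,e)=H_m(V_x(e))-e.$$

We denote the error after one step of (1.5) by $\hat E(x,e)$.

The symbol $O$ is always locally uniform: each point of $D$ has a neighbourhood in which one constant serves for all $x$ and $x+e$. By $(\mathcal B)$,

$$\rho(e)=O(\|e\|^2),\qquad \rho'(e)=O(\|e\|). \tag{2.1}$$

Hence $v^2=e^2+e^3+2e\rho(e)+O(\|e\|^4)$ and $v^3=e^3+O(\|e\|^4)$, which gives

$$E_m(x,e)=\rho(e)-e\rho(e)-\tfrac\kappa2e^3+O(\|e\|^4). \tag{2.2}$$

In particular the order of (1.4) is at least two.

The next lemma is the usual device behind the converse of Taylor's theorem (cf. [1]).

**Lemma 2.1.** *Let $t>0$ and $\|x-x'\|\le t$. Suppose that $R(x,e)$ and $R(x',e)$ are defined and have norm at most $M$ for $\|e\|\le2t$. Then $\|F''(x)-F''(x')\|\le16M/t^2$.*

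*Proof.* The difference $\pi$ of the quadratic Taylor polynomials at $x$ and $x'$ is bounded by $2M$ on $\bar U(x,t)$. For $\|e\|=t$, the vector

$$(F''(x)-F''(x'))(e,e)=\pi(x+e)+\pi(x-e)-2\pi(x)$$

has norm at most $8M$. Polarization costs a factor of two. ∎

Let $w:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and positive on $(0,\infty)$. Then $w(2t)\le2w(t)$, and $t=O(w(t))$ as $t\to0$.

**Theorem 2.2.** *Consider the following statements.*

(i) *Condition (1.6) holds locally in $D$.*

(ii) *$E_m(x,e)=O(w(\|e\|)\|e\|^2)$.*

(iii) *$\hat E(x,e)=O(w(\|e\|)^2\|e\|^3)$.*

*Then (i) and (ii) are equivalent, and they imply (iii). If $X=Y$ is a Hilbert space and every $F'(x)$ is self-adjoint and positive definite, all three are equivalent.*

*Proof.* By (2.1) and (2.2), $E_m=\rho+O(\|e\|^3)$. So (ii) is equivalent to $R(x,e)=O(w(\|e\|)\|e\|^2)$. This follows from (i) by the mean value inequality, and it implies (i) by Lemma 2.1.

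Now consider (1.5), and put $d=z-x^*=E_3(x,e)=O(\|e\|^2)$. We have

$$u=V_x(e+d)-V_x(e)=d+ed+\rho'(e)d+O(\|d\|^2).$$

Thus $vu=ed+O(\|e\|^2\|d\|)$ and $u^2=O(\|d\|^2)$. Since $\hat E=d-u+vu-\theta u^2$, we get

$$\begin{aligned}\hat E(x,e)&=-\rho'(e)d+O(\|e\|^2\|d\|)\\&=-\rho'(e)\rho(e)+O\big(\|e\|^2\|\rho(e)\|+\|e\|^3\|\rho'(e)\|+\|e\|^5\big).\end{aligned} \tag{2.3}$$

Under (i) we also have $\rho'(e)=O(w(\|e\|)\|e\|)$, and (iii) follows.

Finally, assume (iii) in the self-adjoint positive definite case, and set $\langle h,k\rangle_x=\langle F'(x)h,k\rangle$. The operator

$$F'(x)\rho'(e)=F'(x+e)-F'(x)-F''(x)e$$

is self-adjoint. Therefore

$$\tfrac12\|\rho(e)\|_x^2=\int_0^1\langle e,\rho'(\tau e)\rho(\tau e)\rangle_x\,d\tau. \tag{2.4}$$

Given $a\in D$, choose $r$ so that on $U(a,3r)$ the derivative $F''$ is bounded, the preceding estimates are uniform, and the norms $\|\cdot\|_x$ are uniformly equivalent to $\|\cdot\|$. Fix $0<t\le r/2$ and put

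$$\Omega(s)=\sup\{\|F''(x)-F''(x')\|:x,x'\in U(a,s),\ \|x-x'\|\le t\}.$$

Below, the constants do not depend on $s$ or $t$. For $r\le s\le2r$, $x\in U(a,s)$ and $\|e\|\le2t$, the mean value inequality gives

$$\|\rho(e)\|\le Ct^2\Omega(s+2t),\qquad \|\rho'(e)\|\le Ct\,\Omega(s+2t).$$

By (iii), (2.3) and (2.4),

$$\|\rho(e)\|^2\le Ct^4\big(w(t)^2+t\,\Omega(s+2t)\big).$$

Lemma 2.1 now yields

$$\Omega(s)\le C\big(w(t)^2+t\,\Omega(s+2t)\big)^{1/2}\le C'w(t)+\tfrac12\Omega(s+2t).$$

Apply this $k=\lfloor r/(2t)\rfloor$ times, starting from $s=r$. The result is

$$\Omega(r)\le2C'w(t)+2^{1-k}\sup_{U(a,3r)}\|F''\|=O(w(t)),$$

which proves (i). ∎

**Remark 2.3.** (a) Thus (1.6) can be dropped from a proof of local convergence of (1.4), but it is necessary for the corresponding error estimate. The last assertion of the theorem covers all scalar equations, after a change of sign if needed.

(b) Some additional hypothesis is needed for (iii)⇒(i). Let $F(x_1,x_2)=(x_1,x_2+g(x_1))$. The first substep of (1.5) finds $x_1^*$ and the second finds $x_2^*$, however irregular the bounded function $g''$ is.

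## 3. Convergence of order greater than three

The relevant differential equation is

$$F'(x)^{-1}F'''(x)(e,e,e)=3\kappa e^3\qquad(x\in D,\ e\in X). \tag{3.1}$$

Equivalently, $F'''=\kappa F'S$, where $S(u,v,h)=u(vh)+v(hu)+h(uv)$.

For $\delta=1$, equation (3.1) says that $F$ is a polynomial of degree at most two. For $\delta=0$ it says the same of each local inverse $G$. Indeed, differentiating $G(F(x))=x$ three times gives

$$G'''(F'e,F'e,F'e)=3e^3-F'(x)^{-1}F'''(x)(e,e,e).$$

Replacing $F$ by $V_a$ changes neither the products nor (3.1). For local questions we may thus assume that $F$ is *normalized*: $Y=X$, $F(0)=0$ and $F'(0)=I$.

Let $\mathcal P$ be the Banach space of bounded commutative products on $X$. On $Z=X\times L(X,X)\times\mathcal P$ define polynomial vector fields $W_h$, $h\in X$, by

$$\begin{aligned}W_h(\xi,P,\Gamma)&=(Ph,\ PL_h,\ N_h),\\ N_h(u,v)&=\kappa[u(vh)+v(uh)]-\delta h(uv),\end{aligned} \tag{3.2}$$

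where all products are those of $\Gamma$. Differentiating $F''=F'\Gamma$ shows that $F$ solves (3.1) if and only if $\zeta(x)=(F(x),F'(x),\Gamma_x)$ solves

$$\zeta'(x)h=W_h(\zeta(x))\qquad(h\in X). \tag{3.3}$$

Conversely, every solution of (3.3) with $\zeta(0)=(0,I,\Gamma_0)$ has this form near $0$.

Along a ray, (3.3) becomes the ordinary differential equation

$$\frac d{dt}\zeta(tx)=W_x(\zeta(tx)),\qquad\zeta(0)=(0,I,\Gamma_0). \tag{3.4}$$

For any $\Gamma_0\in\mathcal P$, equation (3.4) defines a unique map $\zeta$ near $0$. This map is analytic, since its Picard iterates are polynomials in $x$ that converge uniformly on a ball of the complexification.

**Theorem 3.1.** *The following statements are equivalent.*

(i) *For each fixed $x^*\in D$, $E_m(x,x^*-x)=o(\|x-x^*\|^3)$ as $x\to x^*$.*

(ii) *$F$ is analytic and satisfies (3.1).*

(iii) *Method (1.4) satisfies an estimate of order four on $F$.*

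No uniformity in $x^*$ and no continuity of $F''$ is assumed in (i).

*Proof.* Under (ii), $\rho(e)=\frac\kappa2e^3+O(\|e\|^4)$, so (2.2) gives (iii). Clearly (iii) implies (i).

Assume (i). By (2.2), for fixed $x^*$ and $e=x^*-x$,

$$\rho_x(e)=\tfrac\kappa2e^3+o(\|e\|^3).$$

Put $T(x)=\kappa F'(x)S$, with $S$ formed from $\Gamma_x$. This trilinear map is locally bounded. For $u\in X$ let

$$f(s)=F(x^*+su),\qquad b(s)=T(x^*+su)(u,u,u).$$

Taking $x=x^*+su$ above, we obtain

$$f(0)-f(s)+sf'(s)-\tfrac12s^2f''(s)=-\tfrac16s^3b(s)+o(s^3).$$

Let $g(s)=(f(s)-f(0))/s$ for $s\ne0$. The left side equals $-\frac12s^3g''(s)$. Also $f''=2g'+sg''$, and $g'(s)\to\frac12f''(0)$ as $s\to0$. Hence

$$g''(s)=\tfrac13b(s)+o(1),\qquad f''(s)-f''(0)=2\big(g'(s)-\tfrac12f''(0)\big)+sg''(s). \tag{3.5}$$

On a ball where $\|T\|\le C$, the mean value inequality for $g'$ gives

$$\limsup_{s\to0}\frac{\|f''(s)-f''(0)\|}{|s|}\le C\|u\|^3.$$

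Since $x^*$ is arbitrary, this bound holds at every point of every segment in the ball. So $f''$ is Lipschitz there with constant $C\|u\|^3$. It follows that $R(x,e)=O(\|e\|^3)$. By Lemma 2.1, $F''$ is locally Lipschitz, and hence so is $T$.

Now $b$ is continuous, and (3.5) gives $f'''(0)=b(0)$. This again holds at every point of every segment, so

$$R(x,e)=\tfrac16T(x)(e,e,e)+O(\|e\|^4).$$

The resulting cubic approximations of $F$ at $x$ and $x'$ differ by $O(t^4)$ on $\bar U(x',t)$, where $t=\|x-x'\|$. Taking second central differences at $x'$, as in Lemma 2.1, we find

$$F''(x')-F''(x)-T(x)(x'-x,\cdot,\cdot)=O(t^2).$$

Thus $F'''=T$, which is (3.1). Analyticity follows from (3.4). ∎

To solve (3.1), define

$$J(e,h)=he^3-3e(e^2h)+2e(e(eh)).$$

A commutative product with $J\equiv0$ is called *almost Jordan*, or *Lie triple* [10, 11]. A *Jordan* product is one with $e^2(eh)=e(e^2h)$. Every Jordan product is almost Jordan and power-associative [9, Ch. I].

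For $\Gamma_0\in\mathcal P$ and small $z\in X$, put

$$\Gamma^z(u,v)=(I+\Gamma_0(z,\cdot))^{-1}\Gamma_0(u,v).$$

We call $\Gamma_0$ *stably almost Jordan* if $\Gamma^z$ is almost Jordan for all small $z$. Associative products have this property, because $\Gamma^z$ is then associative.

**Theorem 3.2.** *The map $F\mapsto F''(0)$ is a bijection from the germs at $0$ of normalized solutions of (3.1) onto*

(a) *all of $\mathcal P$, if $\delta\in\{0,1\}$;*

(b) *the almost-Jordan products in $\mathcal P$, if $\delta=\frac12$;*

(c) *the stably almost-Jordan products in $\mathcal P$, for every other $\delta$.*

*Proof.* Injectivity follows from (3.4). Fix $\Gamma_0\in\mathcal P$, define $\zeta$ by (3.4), and denote its third component by $\Gamma_x$. We must decide when $\zeta$ solves (3.3).

*Step 1: the commutators.* For a smooth map $\phi$ on $Z$ write $\partial_h\phi=\phi'W_h$. By (3.2),

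$$\partial_u\xi=Pu,\qquad\partial_v\partial_u\xi=P(uv),\qquad\partial_k\partial_v\partial_u\xi=\kappa PS(u,v,k).$$

These expressions are symmetric, so $\partial_h\partial_k-\partial_k\partial_h$ annihilates $\xi$ and $P$. Applied to $P(uv)$ it gives $Q(h,k,v,u)-Q(k,h,v,u)$, where

$$Q(h,k,v,u)=\partial_h\partial_k\partial_v\partial_u\xi.$$

The form $Q$ is symmetric in its last three arguments. Consequently, at a point where $P$ is invertible, the relations

$$W_k'W_h=W_h'W_k\qquad(h,k\in X) \tag{3.6}$$

hold if and only if $Q$ is fully symmetric. We compute

$$\begin{aligned}Q(h,e,e,e)&=3\kappa P\,[he^3+N_h(e,e^2)+eN_h(e,e)]\\&=3\kappa P\,[\kappa he^3+(\kappa-\delta)e(e^2h)+\kappa e^2(eh)+2\kappa e(e(eh))].\end{aligned}$$

In particular,

$$Q(e,e,e,e)=3\kappa P\,[(4\kappa-\delta)e^4+\kappa e^2e^2]. \tag{3.7}$$

The derivatives of $e^4$ and $e^2e^2$ with respect to $e$ in the direction $h$ are, respectively,

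$$he^3+e(e^2h)+2e(e(eh))\qquad\text{and}\qquad4e^2(eh). \tag{3.8}$$

The corresponding derivative of (3.7) is $4Q^s(h,e,e,e)$, where $Q^s$ is the symmetrization of $Q$. Subtracting, we get

$$4(Q-Q^s)(h,e,e,e)=3\kappa\delta\,PJ(e,h).$$

So (3.6) is equivalent to $\kappa\delta J\equiv0$.

*Step 2: integration.* If $\zeta$ solves (3.3), the symmetry of $\zeta''$ gives (3.6) at each point $\zeta(x)$. For the converse we follow the proof of the Frobenius theorem [4, Ch. X]. Suppose (3.6) holds at $\zeta(x)$ for all small $x$, and put

$$\eta(t)=t\zeta'(tx)h-tW_h(\zeta(tx)).$$

Differentiating (3.4) with respect to $x$ gives

$$\dot\eta=W_x'\eta+t(W_x'W_h-W_h'W_x)=W_x'\eta,\qquad\eta(0)=0.$$

Thus $\eta(1)=0$, which is (3.3). We have shown that $\Gamma_0$ comes from a solution if and only if $\kappa\delta J\equiv0$ for all the products $\Gamma_x$ with $x$ small. This proves (a).

*Step 3: the products $\Gamma_x$.* For small $x$, let $g(t)\in L(X,X)$ and $z(t)\in X$ solve

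$$\dot g=\kappa\Gamma^z(gx,g\,\cdot),\qquad\dot z=(\delta-\kappa)gx,\qquad g(0)=I,\quad z(0)=0.$$

Consider the time-dependent product $uv=g^{-1}\Gamma^z(gu,gv)$. In terms of it, $g^{-1}\dot g=\kappa L_x$. The derivative of $\Gamma^z$ with respect to $z$ in a direction $k$ is $-\Gamma^z(k,\Gamma^z(\cdot,\cdot))$. Therefore

$$\frac d{dt}(uv)=\kappa[(xu)v+u(xv)-x(uv)]-(\delta-\kappa)x(uv)=N_x(u,v).$$

By uniqueness in (3.4), this product is $\Gamma_{tx}$. So $\Gamma_x$ is isomorphic to $\Gamma^{z(1)}$.

If $\delta=\frac12$, then $z\equiv0$ and every $\Gamma_x$ is isomorphic to $\Gamma_0$. This proves (b). Otherwise, the smooth map

$$x\mapsto z(1)=(2\delta-1)x+O(\|x\|^2)$$

is a local diffeomorphism at $0$, which proves (c). ∎

Case (c) is very restrictive, as we show next. In one real or complex variable, (3.1) reads $\gamma'=(2-3\delta)\gamma^2$ with $\gamma=F''/F'$. Its normalized solution $\varphi_\delta$ with $\varphi_\delta''(0)=1$ is given by

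$$\varphi_\delta'(s)=(1+(3\delta-2)s)^{1/(3\delta-2)},\qquad\varphi_{2/3}'(s)=\exp s.$$

**Theorem 3.3.** *Let $X=Y=\mathbb R^d$ and $\delta\notin\{0,\frac12,1\}$. Let $F$ satisfy (3.1), and let $a\in D$. Suppose that either*

(α) *$F''(a)(u,u)\ne0$ for every nonzero $u\in\mathbb C^d$, or*

(β) *every $F'(x)$ is symmetric and positive definite.*

*Then near $0$, in suitable linear coordinates, $V_a$ is a direct sum of maps of one variable. Each summand is the identity on $\mathbb R$, or $\varphi_\delta$ on $\mathbb R$ or $\mathbb C$. In case (β) all summands are real.*

*Proof.* By the injectivity in Theorem 3.2, it suffices to decompose the product $\Gamma_a$ into copies of $\mathbb R$, $\mathbb C$ and a zero product. This product is stably almost Jordan. So is its complexification, since the condition consists of rational identities. The property also passes to direct summands.

We first show that each idempotent $c$ splits such an algebra. The identity $J(c,\cdot)=0$ says that

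$$L_c(L_c-I)(2L_c-I)=0.$$

Suppose $ch=\frac12h$ with $h\ne0$. For the product $\Gamma^{tc}$, the element $(1+t)c$ is idempotent and multiplies $h$ by $(1+t)/(2+t)$. For small $t\ne0$ this number is not $0$, $\frac12$ or $1$, a contradiction. Thus $L_c$ is a projection, with eigenspaces $X_0$ and $X_1$.

Differentiate $J(e,h)=0$ at $e=c$ in the direction $k$, where $h\in X_i$ and $k\in X_j$. This gives

$$[(3j-i)I+(2+2i-6j)L_c](hk)=0.$$

Hence $X_0X_0\subset X_0$, $X_1X_1\subset X_1$ and $X_0X_1=0$, which is the required splitting.

In case (α), take an indecomposable summand of the complexification, of dimension $n$. The map $[u]\mapsto[u^2]$ is holomorphic on $\mathbb{CP}^{n-1}$ and has Lefschetz number $1+2+\dots+2^{n-1}$. Its fixed points correspond to nonzero idempotents. By indecomposability, such an idempotent must be the unit. So there is exactly one fixed point. The differential there is $2I$, so its index is one, and the Lefschetz formula gives $n=1$. The real algebra is therefore associative and has no nonzero nilpotents. Hence it is a direct sum of copies of $\mathbb R$ and $\mathbb C$.

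In case (β), use the scalar product $\langle\cdot,\cdot\rangle_a$. Every $L_u$ is self-adjoint, so $\langle uv,h\rangle_a$ is a symmetric trilinear form. If it is nonzero, let $u$ maximize $\langle u^2,u\rangle_a$ on the unit sphere, with maximum $\mu>0$. The first and second order conditions give $u^2=\mu u$ and $L_u\le\frac\mu2I$ on $u^\perp$. Thus $c=u/\mu$ is idempotent, with $X_1=\mathbb Rc$ and $X_0=u^\perp$. Induction on the dimension completes the proof. ∎

**Remark 3.4.** (a) In case (β), the conclusion fails for each of the three excluded parameters. For $\delta=1$, take the gradient of $\frac12(x_1^2+x_2^2+x_1^2x_2)$ near $0$. For $\delta=0$, take its inverse. For $\delta=\frac12$, see Example 5.3. In each case the product is nonassociative.

(b) Theorems 3.2 and 3.3 concern only equation (3.1), so they apply to other third order methods. For smooth $F$, the midpoint step $x+F'(x+v/2)^{-1}F'(x)v$ has cubic error term $\frac1{24}F'(x)^{-1}F'''(x)(e,e,e)-\frac14e^3$. Its vanishing is (3.1) with $\delta=-1$.

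## 4. Convergence of order greater than four

For solutions of (3.1), the quartic error term decides whether (1.3) is exact.

**Theorem 4.1.** *Let $F$ satisfy (3.1). Then*

$$E_m(x,e)=\frac\delta8\,(\delta e^2e^2-\kappa e^4)+O(\|e\|^5). \tag{4.1}$$

(a) *If the quartic term is nonzero for some $x$ and $e$, the order of (1.4) is four.*

(b) *If it vanishes for all $x$ and $e$, then (1.3) is exact. For finite $m$, method (1.4) is then exact if $\delta e^{m+2}=0$ for all $x$ and $e$, and has order $m+2$ otherwise.*

*Consequently, for any $F$ satisfying $(\mathcal B)$, the order of (1.4) lies in $[2,3]\cup\{4,m+2,\infty\}$, and it is infinite only if the method is exact.*

*Proof.* By (3.1) and (3.7),

$$v=V_x(e)=e+\tfrac12e^2+\tfrac\kappa2e^3+\tfrac\kappa8[(4\kappa-\delta)e^4+\kappa e^2e^2]+O(\|e\|^5).$$

The quartic parts of $v^2$, $v^3$ and $v^4$ are, respectively,

$$\kappa e^4+\tfrac14e^2e^2,\qquad e^4+\tfrac12e^2e^2,\qquad e^4.$$

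Substitution in $H_m(v)$ gives (4.1), and hence (a).

For (b) we use the following observation. By a *monomial* we mean any bracketed product of copies of $e$. If $\mu$ is a monomial of degree $k$, then (3.2) shows that $\partial_e(P\mu)$ is $P$ applied to a linear combination of monomials of degree $k+1$. Hence the $k$th Taylor terms of $V_x$ and of $E_\infty(x,\cdot)$ are linear combinations of monomials of degree $k$, with coefficients depending only on $\delta$. Since $E_\infty$ is analytic, it suffices to show that its Taylor terms vanish.

*Case $\delta=0$.* The inverse of $V_x$ has degree at most two. It therefore equals $v-\frac12v^2=H_\infty(v)$.

*Case $\delta=1$.* Here $v=e+\frac12e^2$, and

$$(I+L_v)E_\infty=v+\tfrac12v^2-e-ve=\tfrac18e^2e^2=0.$$

In the remaining cases, every $\Gamma_x$ is almost Jordan by Theorem 3.2. Put $\lambda=\kappa/\delta\ne0$. The hypothesis is

$$e^2e^2=\lambda e^4. \tag{4.2}$$

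Differentiating in $e$, and using (3.8) and $J=0$, we get

$$e^2(eh)=\lambda e(e^2h). \tag{4.3}$$

*Case $\delta=\frac12$.* Now $\lambda=1$, so the product is Jordan and every monomial of degree $k$ equals $e^k$. The coefficients of $e^k$ can thus be read off from the scalar solution $\varphi_{1/2}(s)=s/(1-s/2)$. Its inverse is $v/(1+v/2)=H_\infty(v)$. Therefore $E_\infty=0$, and

$$V_x(e)=\sum_{k\ge1}2^{1-k}e^k=(I-\tfrac12L_e)^{-1}e. \tag{4.4}$$

*Case $\delta\notin\{0,\frac12,1\}$.* Here $\lambda\ne0,1$. We show that all monomials of degree at least five vanish. From (4.2), and from (4.3) with $h=e^2$,

$$e(e^2e^2)=\lambda e^5,\qquad e^2e^3=\lambda^2e^5.$$

So $J(e,e^2)=0$ becomes

$$(\lambda-1)(\lambda-2)e^5=0. \tag{4.5}$$

Next, differentiate (4.2) with respect to the base point $x$ in the direction $e$. By (3.3), the derivatives of $e^2e^2$ and $e^4$ are

$$\begin{aligned}N_e(e^2,e^2)+2e^2N_e(e,e)&=\delta(6\lambda^3-2\lambda^2-\lambda)e^5,\\ N_e(e,e^3)+eN_e(e,e^2)+e(eN_e(e,e))&=\delta(\lambda^3+\lambda^2+4\lambda-3)e^5.\end{aligned}$$

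Hence

$$\lambda(\lambda-1)(\lambda^2-4\lambda+2)e^5=0.$$

Since $2$ is not a zero of $\lambda^2-4\lambda+2$, this and (4.5) give $e^5=0$. Thus $e^2e^3=0$ as well.

Now (4.3) with $h=e^3$ gives $e^2e^4=0$. The identities $J(e,e^3)=0$ and $J(e,e^4)=0$ give $e^3e^3=0$ and $e^3e^4=0$. Finally, differentiating (4.3) with respect to $e$ in a direction $k$ yields

$$2(ek)(eh)+e^2(kh)=\lambda[k(e^2h)+2e((ek)h)].$$

With $h=k=e^3$ this gives $e^4e^4=0$.

Thus $e^ie^j=0$ whenever $i,j\le4$ and $i+j\ge5$. By (4.2), a monomial of degree $k\le4$ is a multiple of $e^k$. Induction on the degree now shows that all monomials of degree at least five vanish. The Taylor terms of $E_\infty$ of lower degree vanish by (4.1), so $E_\infty=0$.

In every case, for finite $m$ we are left with

$$E_m=H_m(v)-H_\infty(v)=\tfrac12(-\delta)^m(I+\delta L_v)^{-1}v^{m+2}.$$

This proves the rest of (b). The final assertion follows from (2.2) and Theorem 3.1. ∎

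**Corollary 4.2.** *Halley's method is exact on $F$ if and only if, for each $a\in D$, the product $\Gamma_a$ is Jordan and*

$$F(a+e)=F(a)+F'(a)(I-\tfrac12L_e)^{-1}e\quad\text{for small }e.$$

*It has order four if and only if $F$ solves (3.1) with $\delta=\frac12$ and some $\Gamma_a$ is not Jordan. Order four cannot occur when $X=Y$ is a Hilbert space and every $F'(x)$ is self-adjoint.*

*Proof.* If the method is exact, Theorem 3.1 applies and the quartic term vanishes. So (4.3) and (4.4) hold.

Conversely, let $\Gamma_a$ be Jordan. By Theorem 3.2 it determines a normalized solution of (3.1). By Step 3 of that proof, all products of this solution are Jordan. Theorem 4.1 shows that the method is exact on it, and (4.4) shows that it is the stated map. The assertion about order four follows because, by (4.3), an almost-Jordan product satisfies $e^2e^2=e^4$ exactly when it is Jordan.

In the self-adjoint case, each $L_e$ is symmetric for the nondegenerate form $\langle F'(a)\cdot,\cdot\rangle$. The identity $J=0$ reads $3L_eL_{e^2}=L_{e^3}+2L_e^3$. Taking adjoints shows that $L_e$ and $L_{e^2}$ commute, which is the Jordan identity. ∎

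**Remark 4.3.** (a) By the first line of (2.3), the order of (1.5) is at least six on every solution of (3.1). We do not classify all operators on which its order exceeds five.

(b) Our results concern one-step estimates. The R-order of the iterates can be larger, since for triangular systems the iteration may terminate after several steps.

## 5. Numerical examples

**Example 5.1.** Let $D=(-\frac14,\frac14)$ and $F(x)=x+|x|^p$ with $2<p<3$. By Theorem 2.2, the order of (1.4) is $p$ and that of (1.5) is $2p-1$. For $F(x)=x+x^4\sin(1/x)$, with $F(0)=0$, the second derivative is bounded but discontinuous. The two orders are then $2$ and $3$.

**Example 5.2.** Let $F(x)=\exp x-1$, which solves (3.1) only for $\delta=\frac23$. In that case (4.1) gives the leading error $(x^*-x_0)^4/36$. For $x_0=0$ and $x^*=0.1$, one step of (1.3) gives the following errors.

| $\delta$ | $0$ | $1/2$ | $2/3$ | $1$ |
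|---|---|---|---|---|
| $x_1-x^*$ | $-3.6\cdot10^{-4}$ | $-8.3\cdot10^{-5}$ | $2.8\cdot10^{-6}$ | $1.7\cdot10^{-4}$ |

The system in [2, Example 4.1] has one exponential and one quadratic component, and these require different values of $\delta$. So (1.4) has order exactly three on it for every $\delta$.

**Example 5.3.** Let $F(x)=x^{-1}$ on an open convex set of invertible elements of a unital Banach algebra. In this example juxtaposition denotes the associative product. Then

$$\Gamma_x(u,v)=-(ux^{-1}v+vx^{-1}u),$$

and the Halley correction $s$ is determined by

$$\tfrac12(xys+syx)=x-xyx.$$

This equation is solved by $s=y^{-1}-x$, so the method is exact. By Theorem 4.1, its truncation with $m=3$ has order five. On positive definite matrices, $-F$ is the gradient of the convex function $-\ln\det x$, and the product is nonassociative for matrices of size at least two.

**Example 5.4.** On $\mathbb R^3$ let $uv=(0,u_1v_1,u_2v_2)$. For this product and for all $\Gamma^z$, every expression $u(v(hk))$ vanishes. So the product is stably almost Jordan. It is not Jordan, since $e^4=0$ while $e^2e^2=(0,0,e_1^4)$. The corresponding solution of (3.1) is

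$$F(x)=\Big(x_1,\ x_2+\tfrac12x_1^2,\ x_3+\tfrac12\big(x_2+\tfrac\kappa2x_1^2\big)^2\Big),$$

and $E_m(0,e)=(0,0,\delta^2e_1^4/8)$. Thus order four occurs for every $\delta\ne0$. For Halley's method, Corollary 4.2 shows that no scalar equation and no gradient system has this order.

## References

[1] R. Abraham and J. Robbin, *Transversal Mappings and Flows*, Benjamin, New York, 1967.

[2] I. K. Argyros and S. George, *Convergence for variants of Chebyshev–Halley methods using restricted convergence domains*, Appl. Math. (Warsaw) 46 (2019), 115–126.

[3] B. Campos, J. Canela and P. Vindel, *Convergence regions for the Chebyshev–Halley family*, Commun. Nonlinear Sci. Numer. Simul. 56 (2018), 508–525.

[4] J. Dieudonné, *Foundations of Modern Analysis*, Academic Press, New York, 1960.

[5] J. M. Gutiérrez and M. A. Hernández, *A family of Chebyshev–Halley type methods in Banach spaces*, Bull. Austral. Math. Soc. 55 (1997), 113–130.

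[6] J. M. Gutiérrez and M. A. Hernández, *An acceleration of Newton's method: super-Halley method*, Appl. Math. Comput. 117 (2001), 223–239.

[7] M. A. Hernández and M. A. Salanova, *Modification of the Kantorovich assumptions for semilocal convergence of the Chebyshev method*, J. Comput. Appl. Math. 126 (2000), 131–143.

[8] R. Hildebrand, *Hessian potentials with parallel derivatives*, arXiv:1303.7366 (2013).

[9] N. Jacobson, *Structure and Representations of Jordan Algebras*, Amer. Math. Soc., Providence, RI, 1968.

[10] J. M. Osborn, *Commutative algebras satisfying an identity of degree four*, Proc. Amer. Math. Soc. 16 (1965), 1114–1120.

[11] H. Petersson, *Zur Theorie der Lie-Tripel-Algebren*, Math. Z. 97 (1967), 1–15.

[12] T. R. Scavo and J. B. Thoo, *On the geometry of Halley's method*, Amer. Math. Monthly 102 (1995), 417–426.

[13] V. V. Sokolov and S. I. Svinolupov, *Deformations of nonassociative algebras and integrable differential equations*, Acta Appl. Math. 41 (1995), 323–339.

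[14] X. Wang and J. Kou, *Convergence on the modification of Chebyshev–Halley methods under generalized condition*, Appl. Math. Comput. 281 (2016), 243–251.

[15] S. Yoshizawa, *Halley's method for rectangular matrix variables and the matrix Schwarzian derivative*, arXiv:2609.06592 (2026).
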